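# How many thresholds does volume routing need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a volume routing, each commodity observes only its own demand and fills two routing templates one after the other, switching at a threshold. We compare this scheme, and its extension to $p$ templates, with the best local routing, in which the flow of each commodity is an arbitrary measurable function of its own demand. We consider directed networks with $n$ commodities, non-negative capacity costs and compact convex uncertainty sets. For each fixed $p\ge2$, the worst-case cost ratio is $n^{1/(p+2)}$ up to a logarithmic factor, whereas it is $\Theta(\sqrt n)$ for $p=1$. The original volume routing thus has exponent $1/4$. We show then that the ratio is $\Theta(\log n)$ when $p\ge\log n$, and that $\Theta(\log n)$ is also the price of forbidding local routings to decrease the flow on an arc. Finally, when the uncertainty set is given by $m$ packing inequalities, the largest possible saving of local routing over static routing is a factor $\Theta(\log m/\log\log m)$.

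**Keywords:** Robust optimization; Network design; Volume routing; Local routing; Monotonicity.

## 1 Introduction

Robust network design asks for the cheapest arc capacities that can carry every demand vector of an uncertainty set. The answer depends on how the routing may react to the demand. Static routing, studied by Ben-Ameur and Kerivin [3], splits each commodity among paths in fixed proportions. Dynamic routing is unrestricted, but it is hard to optimize, see Al-Najjar et al. [1], and it requires knowledge of the whole demand vector. In general, the affine routing of Ouorou and Vial [13] requires this knowledge too.

Ben-Ameur and Żotkiewicz [4, 19] propose a scheme that needs no such coordination. In their volume routing, a commodity uses one template up to a threshold and sends the excess along a second one. They prove that the resulting problem is $\mathcal{NP}$-hard and give two tractable variants. Poss [14] compares these routing sets with others. He proves that optimizing the thresholds is useless when each demand takes at most two values on the extreme points of the uncertainty polytope. He also gives an instance where volume routing costs 7 and affine routing costs 8. Finally, he observes that volume routing can never decrease the flow on an arc when the demand rises, and that this can be a disadvantage.

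Volume routing therefore combines three restrictions: each commodity sees only its own demand, it has only two templates, and its flow is monotone. Only the first is needed to avoid coordination. It is natural to ask what the other two cost.

The worst-case analyses that we know use other benchmarks. Static and dynamic routings are compared by Azar et al. [2] and Hajiaghayi et al. [10] for directed graphs, and by Goyal et al. [9] for undirected graphs. Rétvári and Németh [17] contrast distributed and centralized routing functions. In general robust optimization, thresholds appear as the breakpoints of the decision rules of Georghiou et al. [8] and Thomä et al. [18], and Ben-Tal et al. [5] bound the gap between threshold-like policies and fully adjustable ones. To our knowledge, neither the loss due to a limited number of thresholds nor the loss due to monotonicity has been determined relative to routings that use the same information.

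In this paper, we determine the first loss up to a logarithmic factor for each fixed number of templates, and the second up to a constant factor. Section 2 defines the routing sets, and Section 2.3 states the results. Section 3 proves the upper bounds. Section 4 constructs the instances that give the lower bounds, and Section 5 concludes the paper.

## 2 Robust network design

### 2.1 Problem formulation

We are given a directed graph $G=(V,A)$, unit costs $\kappa\in\mathbb R^{A}_+$, and a set $K$ of $n$ commodities. Commodity $k$ goes from $s(k)$ to $t(k)$, and we assume that such a path exists. The demand vector $d$ lies in a non-empty compact convex set $\mathcal D\subset\mathbb R^K_+$, over which $d^k$ ranges in $[d^k_{min},d^k_{max}]$.

A *routing* $f$ assigns to each $d\in\mathcal D$ and $k\in K$ a non-negative flow $f^k(d)\in\mathbb R^A_+$ of value $d^k$ from $s(k)$ to $t(k)$. A *template* for $k$ is such a flow of value one. The pair $(x,f)$ *supports* $\mathcal D$ if

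$$\sum_{k\in K}f^k(d)\le x\qquad\text{for all }d\in\mathcal D. \tag{1}$$

Inequalities between vectors are componentwise. For a routing set $\mathcal F'$, let $\mathcal X(\mathcal F')$ contain the vectors $x$ that satisfy (1) for some $f\in\mathcal F'$, and let $opt(\mathcal F')$ be the infimum of $\kappa^Tx$ over $\mathcal X(\mathcal F')$. We write

$$\rho_n(\mathcal F',\mathcal F'')=\sup\frac{opt(\mathcal F')}{opt(\mathcal F'')},$$

where the supremum is over the instances with at most $n$ commodities and $opt(\mathcal F'')>0$.

The set $\mathcal D$ is *down-monotone* if $0\le d'\le d\in\mathcal D$ implies $d'\in\mathcal D$. We denote by $e^k$ the $k$-th unit vector and by $\mathbf 1_S$ the indicator vector of $S$. Logarithms are in base 2, and $(u)_+=\max(u,0)$.

### 2.2 Routing frameworks

#### 2.2.1 Local routings

A routing is *local* if $f^k(d)=g^k(d^k)$ for Borel measurable functions $g^k:[d^k_{min},d^k_{max}]\to\mathbb R^A_+$. It is *monotone* if, in addition, each $g^k$ is non-decreasing on every arc. A monotone routing never moves traffic that is already in place when the demand grows. The corresponding sets are $\mathcal F^{\mathtt{loc}}$ and $\mathcal F^{\mathtt{mon}}$.

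#### 2.2.2 Volume routings

A routing of $\mathcal F^{\mathtt V,p}$ is given, for each $k$, by templates $y^{1k},\dots,y^{pk}$ and thresholds $0=h^k_0\le h^k_1\le\dots\le h^k_{p-1}\le h^k_p=\infty$:

$$f^k(d)=\sum_{i=1}^p\big(\min(d^k,h^k_i)-\min(d^k,h^k_{i-1})\big)\,y^{ik}.$$

The case $p=1$ is static routing, and the case $p=2$ is the volume routing of [4]. Thus,

$$\mathcal F^{\mathtt{stat}}=\mathcal F^{\mathtt V,1}\subseteq\mathcal F^{\mathtt V}=\mathcal F^{\mathtt V,2}\subseteq\mathcal F^{\mathtt V,3}\subseteq\dots\subseteq\mathcal F^{\mathtt{mon}}\subseteq\mathcal F^{\mathtt{loc}}.$$

The two tractable variants of [4] are also local. In $\mathcal F^{\mathtt{VS}}\subseteq\mathcal F^{\mathtt V}$, the threshold is fixed at $d^k_{min}$. In $\mathcal F^{\mathtt{VG}}$, the function $g^k$ interpolates linearly between $d^k_{min}y^{1k}$ and $d^k_{max}y^{2k}$, so it need not be monotone.

#### 2.2.3 Affine routings

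The set $\mathcal F^{\mathtt{aff}}$ contains the routings that are affine functions of the whole vector $d$. It includes $\mathcal F^{\mathtt{stat}}$.

### 2.3 Contributions of this paper

We prove the following results.

**(a)** For all $p\ge2$ and $n\ge2$,
$$\frac{n^{1/(p+2)}}{4(p+1)^2}\;\le\;\rho_n(\mathcal F^{\mathtt V,p},\mathcal F^{\mathtt V,p+1})\;\le\;\rho_n(\mathcal F^{\mathtt V,p},\mathcal F^{\mathtt{loc}})\;\le\;70\,n^{1/(p+2)}\log n .$$
For $p=1$, both ratios are $\Theta(\sqrt n)$, and so is $\rho_n(\mathcal F^{\mathtt{aff}},\mathcal F^{\mathtt V})$.

**(b)** It holds that $\rho_n(\mathcal F^{\mathtt{mon}},\mathcal F^{\mathtt{loc}})=\Theta(\log n)$, and that $\rho_n(\mathcal F^{\mathtt V,p},\mathcal F^{\mathtt{loc}})=\Theta(\log n)$ uniformly for $p\ge\log n$. In contrast, $opt(\mathcal F^{\mathtt{VS}})\le2\,opt(\mathcal F^{\mathtt{VG}})$ for every instance.

**(c)** If $\mathcal D=\{d\ge0\mid Md\le\mathbf 1\}$ for a non-negative matrix $M$ with $m$ rows, then $opt(\mathcal F^{\mathtt{stat}})\le O(\log m/\log\log m)\,opt(\mathcal F^{\mathtt{loc}})$. This order is attained even with $\mathcal F^{\mathtt V}$ in place of $\mathcal F^{\mathtt{loc}}$.

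By (a), the exponents for $p=1,2,3,4,\dots$ are $\frac12,\frac14,\frac15,\frac16,\dots$. The first threshold halves the exponent, and each further threshold adds only one to its inverse. The upper bounds in (a) and (b) hold for every compact convex $\mathcal D$. All lower bounds use acyclic graphs and down-monotone polytopes.

## 3 Optimal costs

### 3.1 Methodology

Since $\kappa\ge0$, the inclusion $\rho\,\mathcal X(\mathcal F'')\subseteq\mathcal X(\mathcal F')$ implies $opt(\mathcal F')\le\rho\,opt(\mathcal F'')$. We prove inclusions of this kind. Throughout Section 3, we fix a capacity vector $x$ and a local routing $g$ such that $(x,g)$ supports $\mathcal D$.

We discard the commodities with $d^k_{max}=0$ and measure each remaining demand in units of $d^k_{max}$, so that $d^k_{max}=1$. Flows and capacities keep their units. A template for $k$ now carries one rescaled unit of demand.

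Let $z$ maximize $\sum_k\log d^k$ over $\mathcal D$. This is the proportionally fair point of Kelly [12]. By convexity, $\mathcal D$ contains a positive vector, so $z>0$. The first-order condition at $z$ reads

$$\sum_{k\in K}\frac{d^k}{z^k}\le n\qquad\text{for all }d\in\mathcal D. \tag{2}$$

Define the templates $\hat y^k=g^k(z^k)/z^k$ and $\bar y^k=g^k(1)$. Applying (1) at $z$ and at a point with $d^k=1$ gives

$$\sum_{k\in K}z^k\hat y^k\le x\qquad\text{and}\qquad\bar y^k\le x\ \text{ for each }k\in K. \tag{3}$$

These two templates suffice for the easy comparisons. The first one is a square-root bound of a familiar kind, see [6, 10].

**Proposition 1.** *It holds that $2\sqrt n\,\mathcal X(\mathcal F^{\mathtt{loc}})\subseteq\mathcal X(\mathcal F^{\mathtt{stat}})$ and $2\,\mathcal X(\mathcal F^{\mathtt{VG}})\subseteq\mathcal X(\mathcal F^{\mathtt{VS}})$.*

*Proof.* Use $\hat y^k$ if $z^k\ge1/\sqrt n$, and $\bar y^k$ otherwise. The commodities of the first group satisfy $d^k\le\sqrt n\,z^k$, so their load is at most $\sqrt n\,x$ by (3). The total demand of the second group is at most $\sqrt n$ by (2), so its load is also at most $\sqrt n\,x$.

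Suppose now that $g\in\mathcal F^{\mathtt{VG}}$. Send $d^k_{min}$ along $\hat y^k$ and the excess along $\bar y^k$. The first parts sum to at most $x$, since $d^k_{min}\le z^k$. Write $d^k=(1-\lambda)d^k_{min}+\lambda$ with $\lambda\in[0,1]$. Then $(d^k-d^k_{min})\bar y^k\le\lambda\bar y^k\le g^k(d^k)$, so the second parts sum to at most $x$. □

### 3.2 Volume routings with several templates

**Theorem 1.** *Let $p\ge2$ and $n\ge2$. It holds that $70\,n^{1/(p+2)}\log n\cdot\mathcal X(\mathcal F^{\mathtt{loc}})\subseteq\mathcal X(\mathcal F^{\mathtt V,p})$.*

The proof uses two lemmas. The flow $g^k(u)$ may be acceptable only when the demand equals $u$ exactly, so it cannot serve directly as a template for nearby demands. The first lemma removes this difficulty by averaging.

**Lemma 1.** *There are templates $y^k(u)$, for $k\in K$ and $0<u\le1$, with the following property. Let $d\in\mathcal D$, $0<\lambda\le1$ and $S\subseteq K$. If positive numbers $u^k$ satisfy $\lambda d^k/2\le u^k\le\lambda d^k$ for all $k\in S$, then*
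$$\sum_{k\in S}u^k\,y^k(u^k)\le10\,x.$$

*Proof.* Set $y^k(u)=\hat y^k$ if $u\le2z^k$. Otherwise, set
$$y^k(u)=\frac{2}{u^2-(z^k)^2}\int_{z^k}^{u}g^k(\sigma)\,d\sigma .$$
This is a template because $g^k(\sigma)$ carries $\sigma$ units. By (3), the commodities with $u^k\le2z^k$ contribute at most $2x$.

Consider $k\in S$ with $u^k>2z^k$, and let $w(\theta)=z+\theta(d-z)$. As $\theta$ goes from $0$ to $\lambda$, the coordinate $w^k(\theta)$ increases from $z^k$ to a value of at least $\lambda d^k\ge u^k$. Hence,
$$u^ky^k(u^k)\le\frac4{u^k}\int_{z^k}^{u^k}g^k(\sigma)\,d\sigma\le\frac{4d^k}{u^k}\int_0^\lambda g^k(w^k(\theta))\,d\theta\le\frac8\lambda\int_0^\lambda g^k(w^k(\theta))\,d\theta .$$
Each $w(\theta)$ belongs to $\mathcal D$. By (1), the right-hand sides sum to at most $8x$. □

The second lemma divides the commodities into two groups. In the first, a few points of $\mathcal D$ bring every commodity to level $\tau$. In the second, the demands above $\tau$ always have a small sum.

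**Lemma 2.** *Let $\beta\ge1$, $0<\tau\le1$ and $L=\lfloor\log(1/\tau)\rfloor+1$. There are a set $K_1\subseteq K$ and a set $W\subseteq\mathcal D$ of at most $L(1+n\tau/\beta)$ points such that:*

1. *for each $k\in K_1$, some $w\in W$ satisfies $w^k\ge\tau$;*
2. *for each $d\in\mathcal D$, $\ \sum_{k\notin K_1,\ d^k\ge\tau}d^k\le2\beta L$.*

*Proof.* For $j=0,\dots,L-1$, let $\sigma_j=2^j\tau$. Call $S\subseteq K$ *$j$-heavy* if $|S|\ge\beta/\sigma_j$ and some point of $\mathcal D$, called its witness, is at least $\sigma_j$ on $S$. For each $j$, choose a maximal family of pairwise disjoint $j$-heavy sets. It has at most $n\sigma_j/\beta$ members, so it can be split into at most $1+n\tau/\beta$ batches of at most $2^j$ sets each.

The average of the witnesses of a batch lies in $\mathcal D$ and is at least $\tau$ on every set of the batch. Let $W$ consist of these averages, and let $K_1$ be the union of all chosen sets. This proves 1.

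Let $d\in\mathcal D$. By maximality, fewer than $\beta/\sigma_j$ commodities outside $K_1$ satisfy $d^k\ge\sigma_j$. Those with $d^k\in[\sigma_j,2\sigma_j)$ therefore have total demand at most $2\beta$. These $L$ intervals cover $[\tau,1]$, which proves 2. □

*Proof of Theorem 1.* Suppose first that $p+2\le\log n$. Set $\beta=n^{1/(p+2)}\ge2$ and $\tau=\beta^{-p}$, and apply Lemma 2. Since $n\tau=\beta^2$, we have $|W|\le L(1+\beta)$. Also, $L\le\log n-2\log\beta+1\le\log n$. We define the routing separately on the two groups and bound its load at an arbitrary $d\in\mathcal D$.

*Commodities in $K_1$.* Assign to $k$ a point $w\in W$ with $w^k\ge\tau$, and set $u^k_i=\beta^{i-1}w^k$ for $i=1,\dots,p$. Lemma 1, applied with $\lambda=1$ to each point of $W$, gives

$$\sum_{k\in K_1}u^k_1\,y^k(u^k_1)\le10L(1+\beta)\,x. \tag{4}$$

Take the thresholds $h^k_i=\beta u^k_i$ for $1\le i<p$, and the templates $y^{ik}=y^k(u^k_i)$. If $u^k_i>1$, template $i$ is never used and can be arbitrary.

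Template $i$ carries at most $\beta u^k_i$ units. For $i<p$ this follows from the threshold, and for $i=p$ it follows from $\beta u^k_p\ge\beta^p\tau=1$. If $d^k<u^k_i$, the template carries nothing when $i\ge2$, and at most $u^k_1$ when $i=1$. Therefore,

$$f^k(d)\le u^k_1\,y^k(u^k_1)+\beta\sum_{i:\,u^k_i\le d^k}u^k_i\,y^k(u^k_i). \tag{5}$$

Each pair $(k,i)$ in the last sum satisfies $2^{-j-1}d^k<u^k_i\le2^{-j}d^k$ for exactly one $j\in\{0,\dots,L-1\}$. Since $\beta\ge2$, each $k$ occurs at most once for a given $j$. By Lemma 1 with $\lambda=2^{-j}$, the terms $u^k_iy^k(u^k_i)$ belonging to a given $j$ sum to at most $10x$. Together with (4) and (5), this bounds the load of $K_1$ by $\big(10L(1+\beta)+10\beta L\big)x\le25\beta Lx$.

*Commodities outside $K_1$.* Use only two templates: $\hat y^k$ up to the threshold $\beta z^k$, and $\bar y^k$ above it. By (3), their load is at most
$$\beta x+\Big(\sum_{k\notin K_1,\ d^k>\beta z^k}d^k\Big)x .$$
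The terms with $d^k\ge\tau$ sum to at most $2\beta L$ by Lemma 2. The other terms have $z^k<\tau/\beta$, so they sum to at most $n\tau/\beta=\beta$ by (2). The load of this group is thus at most $4\beta Lx$.

The total load is at most $29\,n^{1/(p+2)}\log n\cdot x$, as required.

Suppose now that $p+2>\log n$. If $n\ge16$, we apply the above with $\lfloor\log n\rfloor-2$ templates. Then $\beta\le2^{5/4}$, and the load is at most $70\log n\cdot x$. If $n<16$, Proposition 1 gives the result. □

For $p\ge\log n$ we have $n^{1/(p+2)}\le2$, and volume routings are monotone. We obtain the upper bounds on the two ratios in (b).

**Corollary 1.** *For $n\ge2$ and $p\ge\max(2,\log n)$, it holds that $opt(\mathcal F^{\mathtt{mon}})\le opt(\mathcal F^{\mathtt V,p})\le140\log n\cdot opt(\mathcal F^{\mathtt{loc}})$.*

### 3.3 Packing polytopes

Theorem 3 of [14] identifies polytopes for which optimizing the thresholds brings nothing. We show next that no local routing can bring much when $\mathcal D$ is described by few packing inequalities, as in the hose model. The proof uses randomized rounding [16], which El Housni et al. [7] also apply to two-stage robust problems.

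**Theorem 2.** *Let $\mathcal D=\{d\ge0\mid Md\le\mathbf 1\}$ be bounded, where $M\ge0$ has $m$ rows. Let $\gamma=O(\log m/\log\log m)$ be the least integer $\gamma\ge3$ with $m(\mathrm e/\gamma)^\gamma\le1/2$. It holds that $2(\gamma+1)\,\mathcal X(\mathcal F^{\mathtt{loc}})\subseteq\mathcal X(\mathcal F^{\mathtt{stat}})$.*

*Proof.* After rescaling, $e^k\in\mathcal D$ for each $k$, so the entries of $M$ lie in $[0,1]$. Let $u=1/(\gamma+1)$, and take the templates $g^k(u)/u$.

Given $d\in\mathcal D$, draw a set $S$ that contains each $k$ independently with probability $d^k$. Call $S$ *good* if $u\mathbf 1_S\in\mathcal D$. For fixed $k$ and each row $i$, the sum $\sum_{h\in S\setminus\{k\}}M_{ih}$ has mean at most one. By Chernoff's bound, it exceeds $\gamma$ with probability at most $(\mathrm e/\gamma)^\gamma$. Hence, conditionally on $k\in S$, the set $S$ is good with probability at least $1/2$.

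Every good set satisfies $\sum_{k\in S}g^k(u)\le x$. Taking expectations gives $\frac12\sum_kd^kg^k(u)\le x$, so the static load is at most $2x/u$. □

Static routing can be optimized by linear programming [3]. For these polytopes, it is therefore a polynomial-time $O(\log m/\log\log m)$-approximation for each of $\mathcal F^{\mathtt V,p}$, $\mathcal F^{\mathtt{mon}}$ and $\mathcal F^{\mathtt{loc}}$.

## 4 Lower bounds

All graphs in this section are acyclic. Every flow thus decomposes into paths, and a flow of value zero vanishes.

### 4.1 One threshold can save a factor of order $\sqrt n$

**Proposition 2.** *For each integer $q\ge2$, there is an instance with $q^2$ commodities and at most $q^{2q}$ packing inequalities such that $opt(\mathcal F^{\mathtt V})\le2$ and $opt(\mathcal F^{\mathtt{aff}})=opt(\mathcal F^{\mathtt{stat}})\ge q$.*

*Proof.* Each commodity has its own source. The source is joined to a common sink by an arc of cost $1/q$, and to a common hub by a free arc. The hub is joined to the sink by an arc of cost 1. Let
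$$\mathcal D=\Big\{d\ge0\ \Big|\ \sum_{k\in S}d^k\le1\text{ for all }S\subseteq K\text{ with }|S|=q\Big\}.$$

Send up to $1/q$ on the direct arc, and the excess through the hub. The direct arcs cost 1 in total. Fewer than $q$ demands exceed $1/q$, so capacity 1 suffices on the arc leaving the hub.

Suppose that a static routing sends the fraction $\varphi^k$ of commodity $k$ directly. Since $e^k\in\mathcal D$, its direct arc needs capacity $\varphi^k$. Since $\mathbf 1_K/q\in\mathcal D$, the arc leaving the hub needs capacity $\sum_k(1-\varphi^k)/q$. The cost is at least $q$.

Finally, an affine flow $f^k$ vanishes at $0$ and at every $e^h$ with $h\ne k$, so it is static. This last observation is due to Poss and Raack [15]. □

Together with Proposition 1 and Theorem 2, this proves (c) and the case $p=1$ of (a).

### 4.2 One more template can save a factor of order $n^{1/(p+2)}$

The next two constructions share a polytope. Let $p\ge1$ and $R\ge2$ be integers, and let $q>p$ be a prime. Define
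$$K_0=\mathbb Z_q^2\times\{1,\dots,R^p\},\qquad\tau_\ell=R^{-\ell}\ \ (0\le\ell\le p),\qquad\tau_{p+1}=0 .$$
For $0\le j\le p$, the value of $k_1+jk_2\in\mathbb Z_q$ divides the elements $(k_1,k_2,k_3)$ of $K_0$ into $q$ sets, which we call *$j$-classes*. Let

$$\mathcal D_0=\Big\{d\ge0\ \Big|\ \sum_{k\in C}(d^k-\tau_{j+1})_+\le1\ \text{ for each }0\le j\le p\text{ and each $j$-class }C\Big\}. \tag{6}$$

This is a down-monotone polytope that contains the unit vectors. It lies in $[0,1]^{K_0}$ because of the constraints with $j=p$.

**Lemma 3.** *Let $0\le j<\ell\le p$. Each $j$-class $C$ can be partitioned into $R^{p-\ell}$ sets $S$ with $\tau_\ell\mathbf 1_S\in\mathcal D_0$. Consequently, if $(x,g)$ supports $\mathcal D_0$ and $g$ is local, then every arc $a$ satisfies*
$$x_a\ge R^{\ell-p}\sum_{k\in C}g^k_a(\tau_\ell). \tag{7}$$

*Proof.* Split the range of $k_3$ into blocks of size $R^\ell$, and split $C$ accordingly. Let $S$ be one of the parts. The vector $\tau_\ell\mathbf 1_S$ satisfies the constraints of index $j$, because $\tau_\ell\le\tau_{j+1}$.

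For $i\ne j$, an $i$-class meets $S$ in exactly $R^\ell$ elements, since two non-parallel lines of $\mathbb Z_q^2$ meet in one point. The constraints of index $i$ therefore hold as well. Averaging (1) over the parts gives (7). □

**Theorem 3.** *Let $p\ge1$, and let $q>p$ be a prime. There is an instance with $n=q^{p+2}$ commodities such that $opt(\mathcal F^{\mathtt V,p+1})\le2(p+1)$ and $opt(\mathcal F^{\mathtt V,p})\ge q/(p+1)$. The lower bound holds for every local routing in which the flows of each commodity are non-negative combinations of $p$ fixed templates.*

*Proof.* Take $R=q$, $K=K_0$ and $\mathcal D=\mathcal D_0$. For each $j$ and each $j$-class $C$, create a hub joined to a common sink by a *shared* arc of cost $1/q$. Join the source of each $k\in C$ to this hub by a *private* arc of cost $q^j/n$. We say that these arcs have type $j$. Each commodity has exactly $p+1$ paths, one of each type.

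Route the part of $d^k$ that lies between $\tau_{j+1}$ and $\tau_j$ along the path of type $j$. This routing belongs to $\mathcal F^{\mathtt V,p+1}$. Capacity $\tau_j$ suffices on the private arcs of type $j$, and capacity 1 suffices on the shared arcs by (6). Each type then costs 2.

Now consider any local routing, supported by capacities of cost $c$. Let $\varphi^k_{j\ell}$ be the fraction of commodity $k$ sent on its path of type $j$ when $d^k=\tau_\ell$. We claim that, for each $\ell\ne j$, the arcs of type $j$ cost at least $\frac qn\sum_k\varphi^k_{j\ell}$.

- If $\ell<j$, the private arc of $k$ needs capacity $\tau_\ell\varphi^k_{j\ell}$. It costs at least $q^{j-\ell}\varphi^k_{j\ell}/n\ge q\varphi^k_{j\ell}/n$.
- If $\ell>j$, then by (7) the shared arc of a $j$-class $C$ needs capacity $q^{-p}\sum_{k\in C}\varphi^k_{j\ell}$. The claim follows from $q^{-p-1}=q/n$.

Summing over $j\ne\ell$ and averaging over $\ell$, we obtain

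$$c\ge\frac{q}{n(p+1)}\sum_{k\in K}\sum_{\ell=0}^p\big(1-\varphi^k_{\ell\ell}\big). \tag{8}$$

Suppose that commodity $k$ uses only $p$ templates, and let $y^{ik}_j$ be the flow of template $i$ on the path of type $j$. Then $\varphi^k_{\ell\ell}$ is a convex combination of $y^{1k}_\ell,\dots,y^{pk}_\ell$. Hence,
$$\sum_\ell\varphi^k_{\ell\ell}\le\sum_{i=1}^p\sum_\ell y^{ik}_\ell=p .$$
Each inner sum in (8) is therefore at least one, and $c\ge q/(p+1)$. □

We can now complete the proof of (a). Its lower bound is trivial if $n^{1/(p+2)}\le4(p+1)^2$. Otherwise, Bertrand's postulate gives a prime $q$ between $\frac12n^{1/(p+2)}$ and $n^{1/(p+2)}$. This prime exceeds $p$, and Theorem 3 applies.

### 4.3 Decreasing the flows can save a factor of order $\log n$

In the last construction, each commodity owns a chain of arcs. A small demand is forced to cross long portions of the chain, while a large demand can be spread over many short portions. A local routing reuses the same capacity at every demand level, whereas a monotone routing has to accumulate it. This tension between nested flows is the subject of the incremental flows of Hartline and Sharp [11]. Here it has to be created by the uncertainty set.

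**Theorem 4.** *For each $p\ge1$, there is an instance with $n\le16(p+1)^84^p$ commodities and a down-monotone uncertainty polytope such that $opt(\mathcal F^{\mathtt{loc}})\le10$ and $opt(\mathcal F^{\mathtt{mon}})\ge(p+1)/4$.*

*Proof.* *The demands.* Take $R=2$ and a prime $q$ with $(p+1)^2\le q\le2(p+1)^2$. Let $N=|K_0|=q^22^p$, and identify $K_0$ with $\mathbb Z_N$ in any way. The commodities form the square $K=\mathbb Z_N^2$, so $n=N^2$. The sum of the two coordinates identifies each row and each column of $K$ with $K_0$. Thus, each row and each column has its own $j$-classes.

Let $\mathcal D$ contain the vectors whose restriction to every row and every column lies in $\mathcal D_0$. A vector of $\mathcal D_0$, placed on one row or column and extended by zero, belongs to $\mathcal D$. Hence, (7) holds for the classes of every row and every column.

*The graph.* For $0\le i\le2^p$, let $\nu(i)$ be the largest $j\le p$ such that $2^j$ divides $i$. Each commodity has its own source and its own destination. The arcs are as follows.

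- Commodity $k$ has a chain $\alpha^k_1\to\omega^k_1\to\alpha^k_2\to\dots\to\omega^k_{2^p}$. The arcs $(\alpha^k_i,\omega^k_i)$ are *private*.
- For each $0\le i<2^p$ and each $\nu(i)$-class $C$ of each row, there is an *entry* arc of type $\nu(i)$. For every $k\in C$, we join $s(k)$ to its tail, and its head to $\alpha^k_{i+1}$.
- For each $0<i\le2^p$ and each $\nu(i)$-class $C$ of each column, there is an *exit* arc of type $\nu(i)$. For every $k\in C$, we join $\omega^k_i$ to its tail, and its head to $t(k)$.

Private arcs cost $1/n$. Entry and exit arcs cost $1/((p+1)Nq)$. All other arcs are free.

A path from $s(k)$ to $t(k)$ uses the chain of a commodity that lies both in the row of $k$ and in the column of $k$, that is, the chain of $k$ itself. The paths of $k$ are therefore indexed by pairs $i<i'$. Path $P(i,i')$ uses the entry arc at position $i$, then $i'-i$ private arcs, then the exit arc at position $i'$. In particular, an entry or exit arc is used only by the commodities of its class.

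*A cheap local routing.* Given $d^k$, let $\ell$ be the largest index in $\{0,\dots,p\}$ with $d^k\le2\tau_\ell$. Split $d^k$ equally among the $2^{p-\ell}$ paths $P(i,i+2^\ell)$ with $i$ a multiple of $2^\ell$. These paths share no arc of positive cost, and each carries at most $2^{1-p}$. The private arcs thus cost at most 2 in total.

Commodity $k$ uses an entry or exit arc of type $j<p$ only if $\ell\le j$, which implies $d^k>2\tau_{j+1}$. By (6), fewer than $2^{j+1}$ commodities of a $j$-class satisfy this inequality. Capacity $2^{j+2-p}$ therefore suffices on such an arc. It also suffices for $j=p$, since the total demand of a $p$-class is at most 1.

There are at most $2^{p-j}Nq$ entry arcs of type $j$, and the same bound holds for exit arcs. Each type thus costs at most $8/(p+1)$, and the total cost is at most 10.

*Monotone routings are expensive.* Let $g$ be a monotone routing, supported by capacities $x$ of cost $c$. For $0\le\ell\le p$, let $b^k_\ell$ be $2^\ell$ times the total flow of $g^k(\tau_\ell)$ on the entry and exit arcs of type less than $\ell$. Multiplying (7) by the cost and summing over these arcs gives
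$$c\ge\frac{2^{-p}}{(p+1)Nq}\sum_kb^k_\ell=\frac{q}{(p+1)n}\sum_kb^k_\ell .$$
Summing over $\ell$ and using $q\ge(p+1)^2$, we obtain

$$\frac1n\sum_{k\in K}\sum_{\ell=0}^pb^k_\ell\le c. \tag{9}$$

By monotonicity, $\Delta^k_\ell=g^k(\tau_\ell)-g^k(\tau_{\ell+1})$ is a non-negative flow. Its value is at least $\tau_\ell/2$, and $\Delta^k_\ell\le g^k(\tau_\ell)$. Decompose it into paths. At most $\tau_\ell b^k_\ell$ units use an entry or exit arc of type less than $\ell$. Every other path $P(i,i')$ has $i$ and $i'$ divisible by $2^\ell$, so it contains at least $2^\ell$ private arcs. The flow $\Delta^k_\ell$, summed over the private arcs of $k$, is therefore at least $\frac12-b^k_\ell$.

Finally, $\sum_\ell\Delta^k_\ell=g^k(1)\le x$. Counting only the cost of the private arcs and using (9), we get
$$c\ge\frac1n\sum_{k\in K}\sum_{\ell=0}^p\Big(\frac12-b^k_\ell\Big)\ge\frac{p+1}2-c .$$
Hence, $c\ge(p+1)/4$. □

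The number of commodities in Theorem 4 is $2^{O(p)}$, so $\rho_n(\mathcal F^{\mathtt{mon}},\mathcal F^{\mathtt{loc}})=\Omega(\log n)$. Together with Corollary 1 and Proposition 1, this proves (b).

## 5 Concluding remarks

We have compared volume routing with the best routing that uses the same information. In directed networks, a single threshold reduces the worst-case loss from order $\sqrt n$ to order $n^{1/4}$, up to a logarithmic factor. Logarithmically many thresholds reduce it to $\Theta(\log n)$, and no number of thresholds improves this order, because it is the price of monotonicity. The polynomial gaps cannot occur for uncertainty sets given by polynomially many packing inequalities.

Three questions remain. For fixed $p\ge2$, our bounds differ by a factor of order $\log n$, and we do not know the exact order. Theorem 1 transforms a given local routing and provides no efficient way to find a good one, so the approximability of $opt(\mathcal F^{\mathtt V,p})$ over general polytopes is not settled here. Finally, our lower bounds rely on directed arcs, and the corresponding ratios for undirected networks remain to be determined.

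## References

[1] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay. On the approximability of robust network design. *Theoretical Computer Science*, 860:41–50, 2021.

[2] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke. Optimal oblivious routing in polynomial time. *Journal of Computer and System Sciences*, 69(3):383–394, 2004.

[3] W. Ben-Ameur and H. Kerivin. Routing of uncertain traffic demands. *Optimization and Engineering*, 6:283–313, 2005.

[4] W. Ben-Ameur and M. Żotkiewicz. Volume oriented routing. In *Proceedings of NETWORKS 2010*, pages 1–7, 2010.

[5] A. Ben-Tal, O. El Housni, and V. Goyal. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. arXiv:1801.06751, 2018.

[6] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134:491–531, 2012.

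[7] O. El Housni, A. Foussoul, and V. Goyal. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868, 2021.

[8] A. Georghiou, W. Wiesemann, and D. Kuhn. Generalized decision rule approximations for stochastic programming via liftings. *Mathematical Programming*, 152:301–338, 2015.

[9] N. Goyal, N. Olver, and F. B. Shepherd. Dynamic vs. oblivious routing in network design. *Algorithmica*, 61:161–173, 2011.

[10] M. T. Hajiaghayi, R. D. Kleinberg, H. Räcke, and T. Leighton. Oblivious routing on node-capacitated and directed graphs. *ACM Transactions on Algorithms*, 3(4), 2007.

[11] J. Hartline and A. Sharp. Incremental flow. *Networks*, 50(1):77–85, 2007.

[12] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8:33–37, 1997.

[13] A. Ouorou and J.-P. Vial. A model for robust capacity planning for telecommunications networks under demand uncertainty. In *Proceedings of DRCN 2007*, pages 1–4, 2007.

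[14] M. Poss. A comparison of routing sets for robust network design. *Optimization Letters*, 8:1619–1635, 2014.

[15] M. Poss and C. Raack. Affine recourse for the robust network design problem: between static and dynamic routing. ZIB Report 11-03, Zuse Institute Berlin, 2011.

[16] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

[17] G. Rétvári and G. Németh. Demand-oblivious routing: distributed vs. centralized approaches. In *Proceedings of IEEE INFOCOM*, 2010.

[18] S. Thomä, M. Schiffer, and W. Wiesemann. A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295, 2024.

[19] M. Żotkiewicz and W. Ben-Ameur. Volume-oriented routing and its modifications. *Telecommunication Systems*, 52(2):935–945, 2013.
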